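# How much shrinkage does $L_2$-re-scale boosting need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Re-scale boosting (RBoosting) multiplies the current ensemble by $1-\alpha_k$ before adding the $k$-th weak learner. The shrinkage degree $\alpha_k=2/(k+u)$ raises the worst-case numerical convergence rate of $L_2$-Boosting from $k^{-0.1827\ldots}$ to the optimal $k^{-1/2}$. This paper asks how much shrinkage the improvement requires. We determine the worst-case error of $L_2$-RBoosting, up to constant factors, for every shrinkage sequence of size $O(1/k)$. For $\alpha_k=a/(k+u)$ there is a phase transition at $a=\beta=0.3172\ldots$. The exact rate is $k^{-1/2+\beta-a}$ below this value, $k^{-1/2}\log k$ at it, and $k^{-1/2}$ above it. In the last case the best constant in the squared error has order $u^{2\beta}$, whereas the published bound for $a=2$ is exponential in $u$. We also characterize all nonincreasing shrinkage sequences that give the optimal rate. One dictionary and one two-term target are worst possible for all shrinkage sequences of size $O(1/k)$ at once.

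## I. Introduction

Boosting builds a predictor by adding weak learners one at a time, each fitted to what its predecessors left unexplained [3]. With the squared loss it coincides with the pure greedy algorithm, or matching pursuit. Its speed is usually measured on targets whose coefficients in the dictionary of weak learners have bounded $l^1$ norm. The best $k$-term approximations of such targets converge like $k^{-1/2}$, but $L_2$-Boosting is slower. Following DeVore and Temlyakov [4] and Konyagin and Temlyakov [5], Sil'nichenko [6] proved the rate $k^{-\theta}$ with $\theta=0.1827\ldots$. Klusowski and Siegel [9], extending [7], [8], showed that this exponent cannot be increased.

RBoosting [2] removes the loss by shrinking the ensemble before each linear search. The rate $k^{-1/2}$ was proved for the shrinkage degree $\alpha_k=2/(k+2)$ by Temlyakov [11] (see also [12, Th. 3.2]). For a closely related algorithm it was proved for $\alpha_k=1/k$ and $2/k$ by Barron et al. [10]. The usual one-step recursion extends to $\alpha_k\sim a/k$ when $a>1/2$, but gives only $k^{-a}$ when $a<1/2$. Berná and García [13] studied other decay rates for a different algorithm, which has no linear search.

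Xu, Lin, Wang and Xu [1] proposed to tune the shrinkage degree within the family $\alpha_k=2/(k+u)$. Their bound on the squared error carries the factor $2^{(3u^2+14u+20)/(8u+8)}$, while their experiments let $u$ range up to $10^6$. They observed that RBoosting turns back into boosting as $u\to\infty$, and they left the optimality of their constant undecided. This suggests a question that does not seem to have been asked. *If the shrinkage is gradually weakened, when and how is the optimal rate lost?*

We answer it with matching upper and lower bounds. For every shrinkage sequence of size $O(1/k)$, monotone or not, the worst-case error after $k$ steps has exact order
$$
k^{-\theta}\sum_{j=1}^k j^{-1-\beta}\prod_{i=j+1}^k(1-\alpha_i),\qquad \beta=\tfrac12-\theta .
$$
The rates recalled above are special cases. The formula shows that the critical value of $a$ is $\beta$ rather than $1/2$, and it gives the true dependence on $u$.

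Two earlier ideas enter the proofs. The upper bound compares the residual with the accumulated coefficients, as in [4], and compares residuals at two different times, as in [5], [6]. We put this argument in a form that withstands re-scaling with no loss in the exponent. The lower bound prescribes a slow run of boosting and builds a dictionary around it, as in [7]–[9]. The example of [9] loses a factor $k^{-\varepsilon}$, which would hide the critical logarithm, so we construct an exact one through its Gram matrix. We then show that re-scaling can be made to start new copies of this run again and again.

Section II describes the algorithms. Section III states and discusses the results, Section IV proves them, and Section V concludes.

## II. $L_2$-Boosting and $L_2$-RBoosting

Let $\mathcal H$ be a real Hilbert space, $y\in\mathcal H$ a target, and $S\subset\mathcal H$ a set of unit vectors, called the dictionary. In regression with samples $(x_i,y_i)_{i=1}^m$, the inner product is $\langle f,g\rangle=\frac1m\sum_i f(x_i)g(x_i)$, the target is the response vector, and $\|y-f\|^2$ is the empirical risk.

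> **Algorithm 1 (RBoosting)**
>
> *Step 1 (Initialization).* Fix shrinkage degrees $\{\alpha_k\}$. Set $f_0=0$ and $k=1$.
>
> *Step 2 (Projection of gradient).* Choose $g_k\in S$ maximizing $|\langle y-f_{k-1},g\rangle|$.
>
> *Step 3 (Re-scaled linear search).* Set
> $$f_k=(1-\alpha_k)f_{k-1}+\langle y-(1-\alpha_k)f_{k-1},g_k\rangle g_k .$$
>
> *Step 4 (Iteration).* Replace $k$ by $k+1$ and return to Step 2.

A *run* is any sequence produced in this way. The maxima are assumed to be attained, and ties may be broken arbitrarily. The choice $\alpha_k\equiv0$ gives $L_2$-Boosting. Since $f_0=0$, the value of $\alpha_1$ has no effect.

**Remark 2.1.** The algorithms of [10], [15] select $g_k$ using the shrinkage residual $y-(1-\alpha_k)f_{k-1}$. All results below also hold for that rule; see Remark 4.4.

## III. Theoretical behaviors

We first relate the error to an arbitrary shrinkage sequence. We then specialize to $\alpha_k=a/(k+u)$, and finally give a criterion for the optimal rate.

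### A. Relationship between the convergence rate and the shrinkage degree

Write
$$
\|h\|_1=\inf\Big\{\sum_{g\in S}|c_g| : h=\sum_{g\in S}c_gg\Big\},\qquad K(y,t)=\inf_h\{\|y-h\|+t\|h\|_1\}.
$$
For a given shrinkage sequence, let $E_k$ be the supremum of $\|y-f_k\|$ over all $\mathcal H$, all $S$, all $y$ with $\|y\|_1\le1$, and all runs. Put $\Pi_{j,k}=\prod_{i=j+1}^k(1-\alpha_i)$. The notation $X\asymp Y$ means $cY\le X\le CY$ for positive constants $c,C$.

Let $\lambda=2.1523\ldots$ be the root in $(1,\infty)$ of
$$
\lambda^{-1/(1+\lambda)}+\lambda^{-2}=1, \tag{3.1}
$$
and set
$$
\beta=\frac1{1+\lambda}=0.3172\ldots,\qquad \theta=\frac12-\beta,\qquad \gamma=\lambda-1 .
$$
Equation (3.1) is a rearrangement of Sil'nichenko's equation for $\gamma$ [6], [9]. We will use $\beta\lambda=1-\beta$, $\beta\gamma=2\theta$ and $2.15<\lambda<2.16$.

**Assumption 3.1.** There is $A\ge0$ such that $0\le\alpha_k\le A/(k+A)$ for all $k\ge2$.

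The upper bound holds for every target.

**Theorem 3.2.** *Under Assumption 3.1, every run of Algorithm 1 satisfies*
$$
\|y-f_k\|\le C\sum_{j=1}^k\frac1j\Big(\frac jk\Big)^{\theta}\Pi_{j,k}\,K(y,j^{-1/2}),\qquad k\ge1,
$$
*where $C$ depends only on $A$.*

If $\|y\|_1\le1$, then $K(y,t)\le t$, so the sum is at most
$$
R_k:=k^{-\theta}\sum_{j=1}^kj^{-1-\beta}\,\Pi_{j,k}.
$$
A single example shows that this cannot be improved.

**Theorem 3.3.** *There are a countable dictionary $S$ and a target $y$, equal to the sum of two elements of $S$, with the following property. For every shrinkage sequence satisfying Assumption 3.1, every run and every $k\ge1$, we have $\|y-f_k\|\ge cR_k$. Consequently*
$$
E_k\asymp R_k .
$$
*All constants depend only on $A$.*

The first $k$ steps of the example need only $k^2+k+2$ dictionary elements. The lower bound is therefore also attained with finitely many samples and weak learners.

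### B. The critical shrinkage degree

**Corollary 3.4.** *Let $\alpha_k=a/(k+u)$, where $a\ge0$ and $u\ge\max\{1,a-1\}$. With constants depending only on $a$,*
$$
E_k\asymp k^{-\theta}\Big(\frac u{k+u}\Big)^a+
\begin{cases}0,&a<\beta,\\ k^{-1/2}\log k,&a=\beta,\\ k^{-1/2},&a>\beta.\end{cases}
$$
*In particular, $\sup_k kE_k^2\asymp u^{2\beta}$ when $a>\beta$.*

For fixed $u$, the convergence exponent is thus $\min\{\theta+a,1/2\}$. Every positive $a$ improves on boosting, and the improvement is exactly additive until the optimal exponent is reached.

The value $\beta$ has an informal explanation. After a change of scale, RBoosting is boosting applied to a target that grows like $k^a$. Boosting itself can accumulate coefficients of total size $k^\beta$. The larger of these two quantities governs the error.

For the family $a=2$ of [1], the optimal constant in the squared error has order $u^{0.6344\ldots}$, to be compared with order $2^{3u/8}$ in [1, Lemma V.4]. The worst-case error passes through three stages:

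| Iterations | Order of $E_k$ |
|---|---|
| $k\le u$ | $k^{-\theta}$ |
| $u\le k\le u^{2/(2-\beta)}$ | $u^2k^{-2-\theta}$ |
| $k\ge u^{2/(2-\beta)}$ | $k^{-1/2}$ |

So the influence of $u$ on its order disappears after about $u^{1.19}$ iterations. For general targets, Theorem 3.2 gives, for every $h$ and with an absolute constant,
$$
\|y-f_k\|\le C\big(\|y-h\|+u^\beta k^{-1/2}\|h\|_1\big).
$$

Less regular targets need less shrinkage.

**Corollary 3.5.** *Fix $a,u$ as in Corollary 3.4, and let $0<r\le1/2$ with $r\ne\theta+a$. Over all dictionaries and all targets satisfying $K(y,j^{-1/2})\le j^{-r}$ for every $j\ge1$, the worst-case error has exact order $k^{-\min\{r,\theta+a\}}$.*

These are the interpolation classes of [10], on which $k^{-r}$ is the optimal rate. Livshits [14] found that boosting without re-scaling is already optimal on sufficiently rough classes. Corollary 3.5 locates the limit of this phenomenon at $r=\theta+a$.

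### C. A criterion for the optimal rate

**Theorem 3.6.** *Let $\{\alpha_k\}\subset[0,1)$ be nonincreasing. Then $E_k=O(k^{-1/2})$ if and only if $\sup_k k\alpha_k<\infty$ and there are $a>\beta$ and $C$ such that*
$$
\sum_{i=j+1}^k\alpha_i\ge a\log(k/j)-C\qquad\text{for all }1\le j\le k. \tag{3.2}
$$

Assumption 3.1 is not imposed here. The theorem shows that, among nonincreasing sequences, this assumption excludes none with the optimal rate.

## IV. Proofs

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $A$ and may change between occurrences.

We begin with the change of scale. Take $\alpha_1=0$ and put
$$
T_0=1,\qquad T_k=\prod_{i\le k}(1-\alpha_i)^{-1},\qquad \delta_k=T_k-T_{k-1},\qquad w_k=T_k(y-f_k).
$$
Then $\Pi_{j,k}=T_j/T_k$, and Assumption 3.1 gives
$$
0\le\delta_k\le AT_{k-1}/k,\qquad T_j\le T_k\le(k/j)^AT_j\quad(1\le j\le k). \tag{4.1}
$$
Write $\rho(w)=\sup_{g\in S}|\langle w,g\rangle|$. Algorithm 1 starts from $w_0=y$, chooses $g_k$ with $|\langle w_{k-1},g_k\rangle|=\rho(w_{k-1})$, and sets
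$$
w_k=w_{k-1}+\delta_ky-\xi_kg_k,\qquad \xi_k=\langle w_{k-1}+\delta_ky,g_k\rangle. \tag{4.2}
$$

Theorem 3.2 rests on two lemmas. The first is a differential inequality with a forcing term. Put $\chi=\lambda^\beta$. By (3.1), $\chi=\lambda^2/(\lambda^2-1)>1.27>\gamma$. Since $\chi^{-1-\gamma}=\chi/\lambda$, we also have
$$
\chi-1+\chi^{-1-\gamma}=1/\gamma. \tag{4.3}
$$

**Lemma 4.1.** *Let $D\ge0$ be nonincreasing and Lipschitz on $[b',b]\subset(0,\infty)$, and let $\varepsilon\ge0$ be measurable. Suppose that for almost every $t\in[b',b/\chi]$,*
$$
D(t)\le-tD'(\chi t)-(\chi-1)tD'(t)+\varepsilon(t).
$$
*Then, with an absolute constant $C$,*
$$
b^\gamma D(b)\le C\Big((b')^\gamma D(b')+\int_0^\infty t^{\gamma-1}\varepsilon(t)\,dt\Big).
$$

*Proof.* If $b\le\chi b'$, monotonicity suffices. Otherwise define, on $[b',b/\chi]$,
$$
V(t)=t^\gamma\big[\chi^{-1}D(\chi t)+(\chi-1)D(t)\big]-\gamma\chi^{-1-\gamma}\int_t^{\chi t}s^{\gamma-1}D(s)\,ds .
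$$
On differentiating, the terms containing $D(\chi t)$ cancel. By (4.3),
$$
V'(t)=t^{\gamma-1}\big[D(t)+tD'(\chi t)+(\chi-1)tD'(t)\big]\le t^{\gamma-1}\varepsilon(t).
$$
Clearly $V(b')\le\chi(b')^\gamma D(b')$. Using $D(s)\le D(t)$ in the integral and (4.3) again,
$$
V(t)\ge t^\gamma\big[\chi^{-1}D(\chi t)+(\gamma^{-1}-\chi^{-1})D(t)\big]\ge\chi^{-1}t^\gamma D(\chi t).
$$
Integrating $V'$ from $b'$ to $b/\chi$ proves the lemma. ∎

The second lemma needs more notation. Assume $y\ne0$ and set
$$
\omega_j=K(y,j^{-1/2}),\qquad \Omega_j=T_j\omega_j,\qquad H_n=\sum_{j=1}^nj^{\theta-1}\Omega_j,\qquad W_n=n^{-\theta}H_n .
$$
Theorem 3.2 says that $\|w_k\|\le CW_k$.

The sequence $\omega_j$ is nonincreasing, $\sqrt j\,\omega_j$ is nondecreasing, and $\omega_1=\|y\|$ because $\|h\|\le\|h\|_1$. Together with (4.1), this gives $\Omega_i\asymp\Omega_j$ whenever $1/3\le i/j\le3$. In particular, $\Omega_n\le CW_n$. Splitting $y=(y-h)+h$ and taking the infimum over $h$, we get for every $w\in\mathcal H$
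$$
|\langle w,y\rangle|\le\omega_j\big(\sqrt j\,\rho(w)+\|w\|\big). \tag{4.4}
$$

Let $\mu_j=C_0\Omega_j/\sqrt j$, where $C_0=C_0(A)\ge A$ is so large that $\sum_{l\le j}\mu_l\ge\sqrt j\,\Omega_j$ for all $j$. By (4.1),
$$
\delta_j\|y\|\le\delta_j\sqrt j\,\omega_j\le\mu_j .
$$
Finally, put
$$
d_j=\rho(w_{j-1})+2\mu_j,\qquad b_j=d_1+\dots+d_j,\qquad \eta_j=8\mu_jd_j+2\mu_j\|w_{j-1}\|/\sqrt j .
$$

**Lemma 4.2.** *For $1\le i\le j$,*
$$
\|w_j\|^2\le\|w_{j-1}\|^2-d_j^2+\eta_j, \tag{4.5}
$$
$$
\|w_i\|^2\le d_{j+1}b_i+d_{i+1}(b_j-b_i)+\Omega_i\|w_j\|+C_0\|w_i\|\sum_{i<l\le j}\frac{\Omega_l}l. \tag{4.6}
$$

*Proof.* Write $\rho=\rho(w_{j-1})$. By (4.2),
$$
\big||\xi_j|-\rho\big|\le\delta_j\|y\|\le\mu_j. \tag{4.7}
$$
Hence $\xi_j^2\ge\rho^2-2\rho\mu_j$ and $|\xi_j|+\mu_j\le d_j$. By (4.4),
$$
\begin{aligned}
\|w_j\|^2-\|w_{j-1}\|^2&=2\delta_j\langle w_{j-1},y\rangle+\delta_j^2\|y\|^2-\xi_j^2\\
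&\le-\rho^2+4\rho\mu_j+\mu_j^2+2\mu_j\|w_{j-1}\|/\sqrt j .
\end{aligned}
$$
The first three terms on the last line sum to $-d_j^2+8\mu_jd_j-11\mu_j^2$. This proves (4.5).

Next, $w_i=T_iy-\sum_{l\le i}\xi_lg_l$. So (4.4) and the choice of $C_0$ give
$$
\langle w_j,w_i\rangle\le\rho(w_j)\Big(\sqrt i\,\Omega_i+\sum_{l\le i}|\xi_l|\Big)+\Omega_i\|w_j\|\le d_{j+1}b_i+\Omega_i\|w_j\|.
$$
Similarly, $|\langle w_i,w_l-w_{l-1}\rangle|\le d_{i+1}d_l+C_0\|w_i\|\Omega_l/l$. Inserting both bounds in
$$
\|w_i\|^2=\langle w_j,w_i\rangle-\sum_{i<l\le j}\langle w_i,w_l-w_{l-1}\rangle
$$
proves (4.6). ∎

*Proof of Theorem 3.2.* Fix $k$ and let $Q=\max\{1,\max_{1\le j\le k}\|w_j\|/W_j\}$. We show in three steps that $Q^2\le CQ^{2-1/\lambda}$, which implies $Q\le C$.

**Step 1: dyadic blocks.** For $n\le k$, let $I_n=\{j:n/2<j\le n\}$. For $j\in I_n$ we have $\mu_j\le C\Omega_n/\sqrt n$ and $\|w_{j-1}\|\le CQW_n$ (note that $\|w_0\|=W_1$). Since $8\mu_jd_j\le d_j^2/2+32\mu_j^2$, inequality (4.5) yields
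$$
\|w_j\|^2\le\|w_{j-1}\|^2-d_j^2/2+CQW_n^2/n\qquad(j\in I_n). \tag{4.8}
$$
Summing gives $\sum_{j\in I_n}d_j^2\le CQ^2W_n^2$. By the Cauchy–Schwarz inequality and the definition of $\eta_j$,
$$
\sum_{j\in I_n}d_j\le CQH_nn^\beta,\qquad \sum_{j\in I_n}\eta_j\le CQH_nn^{-\theta}\sum_{l\in I_n}\frac{\Omega_l}l. \tag{4.9}
$$
The blocks $I_n,I_{\lfloor n/2\rfloor},\dots,I_1$ partition $\{1,\dots,n\}$, and $H_n$ is increasing. Therefore
$$
b_n\le CQH_nn^\beta. \tag{4.10}
$$

**Step 2: applying Lemma 4.1.** Fix $n\le k$ and write $P=QH_n$. We claim that
$$
b_n^\gamma\|w_n\|^2\le CP^{1+\gamma}H_n. \tag{4.11}
$$
For $1\le i\le n$, put
$$
\varepsilon_i=Pi^{-\theta}\sum_{i/2<l\le n}\Omega_l/l .
$$
Every block of the above partition that meets $(i,n]$ lies in $(i/2,n]$. Thus (4.9) gives $\sum_{i<l\le n}\eta_l\le C\varepsilon_i$. For $i\le j\le n$ we have $\|w_j\|\le Pi^{-\theta}$, so the last two terms of (4.6) are also at most $C\varepsilon_i$.

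Set $d(t)=d_{i+1}$ on $[b_i,b_{i+1})$, and define
$$
D(t)=\|w_n\|^2+\int_t^{b_n}d(s)\,ds\qquad(b_1\le t\le b_n).
$$
For $t\in[b_i,b_{i+1})$ with $i<n$, summing (4.5) gives
$$
D(t)\le\|w_i\|^2-d_{i+1}(t-b_i)+C\varepsilon_i .
$$
If moreover $\chi t\in[b_j,b_{j+1})$ with $j<n$, then (4.6) gives
$$
D(t)\le d_{j+1}b_i+d_{i+1}(b_j-t)+C\varepsilon_i\le t\,d(\chi t)+(\chi-1)t\,d(t)+C\varepsilon_i .
$$

By (4.10), $t\le CPi^\beta$. Hence $i^{-\theta}\le C(P/t)^{\gamma/2}$, and there is $C_1=C_1(A)$ with $t\le C_1Pl^\beta$ for all $l>i/2$. So Lemma 4.1 applies with
$$
\varepsilon(t)=CP^{1+\gamma/2}t^{-\gamma/2}\sum_{l\le n}\frac{\Omega_l}l\,\mathbf 1\{t\le C_1Pl^\beta\}.
$$
Integrating term by term,
$$
\int_0^\infty t^{\gamma-1}\varepsilon(t)\,dt\le CP^{1+\gamma}\sum_{l\le n}l^{\theta-1}\Omega_l=CP^{1+\gamma}H_n .
$$
Also $b_1\le CP$. Since $\|w_1\|\le\|y\|=H_1$, we have $D(b_1)\le\|w_1\|^2+C\varepsilon_1\le CPH_n$. This proves (4.11).

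**Step 3: closing the estimate.** Let $2\le n\le k$. By (4.9), some $j\in I_n$ has $d_j\le CQH_nn^{\beta-1}$. Inequality (4.6), with both indices equal to $j-1$, gives
$$
\|w_{j-1}\|^2\le d_jb_{j-1}+CQW_n^2 .
$$
So either $\|w_{j-1}\|^2\le CQW_n^2$ or $\|w_{j-1}\|^2\le2d_jb_{j-1}$. In the second case, (4.11) at index $j-1$ and the identity $(1-\beta)\gamma=2\theta\lambda$ give
$$
\|w_{j-1}\|^{2\lambda}\le(2d_j)^\gamma b_{j-1}^\gamma\|w_{j-1}\|^2\le CQ^{2\lambda-1}W_n^{2\lambda}.
$$
In both cases $\|w_{j-1}\|^2\le CQ^{2-1/\lambda}W_n^2$. By (4.8), the same bound holds for $\|w_n\|^2$. It holds for $n=1$ as well, since $\|w_1\|\le W_1$. Maximizing over $n\le k$ gives $Q^2\le CQ^{2-1/\lambda}$. ∎

We turn to Theorem 3.3. Its building block is a run of $L_2$-Boosting that has exactly the worst rate and stays positively correlated with its starting point.

**Lemma 4.3.** *In a separable Hilbert space $\mathcal H_0$ there are unit vectors $\varphi_1,\varphi_2,\dots$, vectors $v_0,v_1,\dots$ with $\|v_0\|=1$, and numbers $q_n\asymp n^{\beta-1}$ and $B\ge1$, such that for all $n\ge0$:*

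1. *$v_{n+1}=v_n-q_{n+1}\varphi_{n+1}$, and $\langle v_n,\varphi_{n+1}\rangle=q_{n+1}>|\langle v_n,\varphi_j\rangle|$ for $j\ne n+1$;*
2. *$\|v_n\|\asymp(n+1)^{-\theta}$;*
3. *$0<\langle v_0,v_n\rangle\le Bq_{n+1}$.*

*Proof.* We construct $\varphi_j$ for $j>N$ and $v_n$ for $n\ge N$, where $N$ is a large absolute constant. At the end we shift indices by $N$ and divide all $v_n$ and $q_n$ by $\|v_N\|$. Constants in $O(\cdot)$ are absolute and independent of $N$.

**Step 1: the Gram matrix.** Put $q_n=n^{\beta-1}$ and
$$
\kappa_n=1-\frac{q_{n+1}}{q_n}=\frac{1-\beta}n+O(n^{-2}),\qquad U_{i,j}=\sum_{i<l\le j}q_l=\frac{j^\beta-i^\beta}\beta+O(i^{\beta-1}).
$$
For $j\ge i$, let $M_{i,j}=\min\{\kappa_iU_{i,j},\,q_{j+1}\}$. Define a symmetric matrix $(\Gamma_{ij})_{i,j>N}$ by $\Gamma_{ii}=1$ and
$$
\Gamma_{ij}=\Big(1-\frac1i\Big)\frac{M_{i,j}-M_{i,j-1}}{q_j}\qquad(i<j).
$$
The two sequences in the minimum have increments $\kappa_iq_j$ and $-\kappa_jq_j$, and the increment of their minimum lies between these. Hence
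$$
-\kappa_j\le\Gamma_{ij}<\kappa_i\qquad(i<j). \tag{4.12}
$$

The ratio $\kappa_iU_{i,j}/q_{j+1}$ increases with $j$. For $z=j/i\le3$ it equals $\lambda(z-z^{1-\beta})+O(1/i)$. The main term has derivative at least $\lambda\beta$ for $z\ge1$, and by (3.1) it equals $1$ at $z=\lambda$. Thus there is an absolute $L$ such that, for large $N$,
$$
\Gamma_{ij}=\begin{cases}(1-1/i)\kappa_i,&i<j\le\lambda i-L,\\ -(1-1/i)\kappa_j,&j\ge\lambda i+L.\end{cases} \tag{4.13}
$$

**Step 2: positivity.** Consider the symmetric kernel on $(0,\infty)^2$ given, for $s\le t$, by
$$
G(s,t)=\begin{cases}(1-\beta)/s,&t<\lambda s,\\ -(1-\beta)/t,&t\ge\lambda s.\end{cases}
$$
Let $\ell=\log\lambda$. The unitary map $f(s)\mapsto e^{\tau/2}f(e^\tau)$ turns the integral operator of $G$ into a convolution on $L^2(\mathbf R)$. The convolution kernel is $(1-\beta)e^{|\tau|/2}$ for $|\tau|<\ell$ and $-(1-\beta)e^{-|\tau|/2}$ otherwise. It is integrable, and its Fourier transform is
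$$
\frac{2(1-\beta)}{\nu^2+1/4}\Big[\sinh(\ell/2)\cos\nu\ell+2\cosh(\ell/2)\,\nu\sin\nu\ell-\frac12\Big].
$$
From $2.15<\lambda<2.16$ we get
$$
\ell<0.771,\qquad 0.39<\sinh(\ell/2)<0.4,\qquad 2\cosh(\ell/2)<2.16,\qquad 2(1-\beta)<1.37 .
$$
For $|\nu|\le4$ we have $\nu\sin\nu\ell\ge0$ and $\cos\nu\ell\ge1-\nu^2\ell^2/2$, so the bracket is at least $-0.11-0.12\nu^2$. For $|\nu|\ge4$ it is at least $-0.9-2.16|\nu|\ge-0.6\nu^2$. In both cases it is at least $-0.6(\nu^2+1/4)$, so the transform exceeds $-0.9$.

The matrix $\bar G_{ij}=\int_i^{i+1}\!\int_j^{j+1}G$, for $i,j>N$, is a compression of this operator. It is therefore bounded on $l^2$ and satisfies $\bar G\succeq-0.9I$.

By (4.12) and (4.13), the $(i,j)$ entry of $\Gamma-I-\bar G$ with $i\le j$ is $O(1/i)$ if $j=i$ or $|j-\lambda i|\le L+3$, and is $O(1/(ij))$ otherwise. The Hilbert–Schmidt norm of this difference is thus $O(N^{-1/2})$. So $\Gamma$ is bounded and positive definite for large $N$.

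Let $\varphi_j$ be the $j$-th column of $\Gamma^{1/2}$, so that $\langle\varphi_i,\varphi_j\rangle=\Gamma_{ij}$. Put $v_n=\sum_{i>n}q_i\varphi_i$. The series converges because $(q_i)\in l^2$ and $\Gamma$ is bounded.

**Step 3: the correlations.** For $j\le n$, telescoping gives
$$
\langle v_n,\varphi_j\rangle=-(1-1/j)M_{j,n}\in(-q_{n+1},0].
$$
In particular, $\langle v_j,\varphi_j\rangle=0$. For $j>n$, since $q_i\kappa_i=q_i-q_{i+1}$, it follows that
$$
\langle v_n,\varphi_j\rangle=q_j+\sum_{n<i<j}q_i\Gamma_{ij}=q_{n+1}-\sum_{n<i<j}q_i(\kappa_i-\Gamma_{ij}).
$$
This equals $q_{n+1}$ for $j=n+1$, and by (4.12) it is strictly smaller for $j>n+1$.

We next determine its size. If $n<j\le\lambda n$, then by (4.13) all but $O(1)$ indices in the last sum have $\kappa_i-\Gamma_{ij}=\kappa_i/i$. Using (4.12) for the others, we get
$$
\langle v_n,\varphi_j\rangle=n^{\beta-1}\big(1+O(1/n)\big). \tag{4.14}
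$$
If $j>\lambda n$, let $n'=\lceil j/\lambda\rceil$. Apply (4.14) at $n'$, and apply the second case of (4.13) to all but the last $O(1)$ indices $i\le n'$. This gives
$$
\begin{aligned}
\langle v_n,\varphi_j\rangle&=\langle v_{n'},\varphi_j\rangle+\sum_{n<i\le n'}q_i\Gamma_{ij}\\
&=(n')^{\beta-1}-\frac\lambda j\big((n')^\beta-n^\beta\big)+O(n^{\beta-1}/j)\\
&=\frac{\lambda n^\beta}j\big(1+O(1/n)\big).
\end{aligned}\tag{4.15}
$$
The terms in $n'$ cancel because $1/n'=\lambda/j+O(j^{-2})$.

Fix $N$ so large that (4.14) and (4.15) are always positive. Then property 1 holds. It implies $\|v_n\|^2=\sum_{i>n}q_i^2$, which gives property 2. Finally, with $N$ now fixed,
$$
0<\langle v_N,v_n\rangle=\sum_{j>n}q_j\langle v_N,\varphi_j\rangle\le C\sum_{j>n}j^{\beta-2}\le Cq_{n+1},
$$
which gives property 3. ∎

*Proof of Theorem 3.3.* Let $\mathcal H$ be the orthogonal sum of a plane, with orthonormal basis $y,y'$, and countably many copies of $\mathcal H_0$. A superscript $l$ marks the $l$-th copy. Put $s=1/(2B)$ and $\bar s=\sqrt{1-s^2}>1/2$. Let $S$ consist of the unit vectors
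$$
\frac{y\pm\sqrt3\,y'}2,\qquad h_l=\bar sy-sv_0^l,\qquad \varphi_j^l\qquad(l,j\ge1).
$$
The target $y$ is the sum of the first two.

**Step 1: the possible runs.** We show by induction that
$$
w_k=t_ky+\sum_{l\in J_k}\sigma_lv^l_{n_l},\qquad t_k>0,\quad \sigma_l>0,\quad \sum_{l\in J_k}(n_l+1)=k, \tag{4.16}
$$
where $J_k$ is finite and the $n_l$ depend on $k$. Initially $t_0=1$ and $J_0=\emptyset$.

Suppose (4.16) holds at time $k-1$, and put $\pi_l=\sigma_lq_{n_l+1}$ for $l\in J_{k-1}$. The correlations of the dictionary with $w_{k-1}$ are as follows.

- For $l\notin J_{k-1}$, the element $h_l$ has correlation $\bar st_{k-1}$, and every $\varphi_j^l$ has correlation zero.
- The elements $(y\pm\sqrt3y')/2$ have correlation $t_{k-1}/2<\bar st_{k-1}$.
- For $l\in J_{k-1}$, the unique best element among the $\varphi_j^l$ is $\varphi^l_{n_l+1}$, with correlation $\pi_l$.
- For $l\in J_{k-1}$, property 3 places the correlation of $h_l$ in $[\bar st_{k-1}-\pi_l/2,\ \bar st_{k-1})$. Its modulus is strictly less than $\max\{\bar st_{k-1},\pi_l\}$.

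Write $t'=t_{k-1}+\delta_k$. By (4.2), step $k$ is of one of two kinds.

- An *opening* step selects $h_l$ with $l\notin J_{k-1}$. It adds $l$ to $J_{k-1}$ with $n_l=0$ and $\sigma_l=s\bar st'$, and it sets $t_k=s^2t'$. It can occur only if all the existing $\pi_l$ are at most $\bar st'$.
- An *advancing* step selects $\varphi^l_{n_l+1}$ with $l\in J_{k-1}$. It increases $n_l$ by one and sets $t_k=t'$. It can occur only if $\bar st_{k-1}\le\pi_l$.

Both kinds preserve (4.16).

**Step 2: the total weight of the copies.** Let $\zeta_k$ be the new weight $\sigma_l$ if step $k$ is opening, and let $\zeta_k=0$ otherwise. Put $\Sigma_k=\zeta_1+\dots+\zeta_k$. In both cases $t_k=t_{k-1}+\delta_k-(\bar s/s)\zeta_k$, so
$$
T_k=t_k+(\bar s/s)\Sigma_k .
$$
At an opening step, $t_k=(s/\bar s)\zeta_k\le\Sigma_k$. At an advancing step, $t_{k-1}\le C\Sigma_{k-1}$, and so $T_k\le(1+A)T_{k-1}\le C\Sigma_{k-1}$. Therefore
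$$
\Sigma_k\ge cT_k\qquad(k\ge1). \tag{4.17}
$$

**Step 3: a potential.** Let $p=1/(1-\beta)\in(1,2)$ and $Z_k=(\sum_{j\le k}\zeta_j^p)^{1/p}$. At an opening step, $\pi_l\le\zeta_k/s$ for every $l\in J_{k-1}$. Since $q_n\asymp n^{-1/p}$, this means $\sigma_l^p\le C\zeta_k^p(n_l+1)$. Summing over $l$ gives $Z_k^p\le Ck\zeta_k^p$. By concavity of $t^{1/p}$,
$$
Z_k-Z_{k-1}\ge p^{-1}Z_k^{1-p}\zeta_k^p\ge ck^{-\beta}\zeta_k .
$$
The outer inequality is trivial at an advancing step. Using $j^{-\beta}\ge c\sum_{i=j}^ki^{-1-\beta}$ and (4.17), we obtain
$$
Z_k\ge c\sum_{i\le k}i^{-1-\beta}\Sigma_i\ge c\sum_{i\le k}i^{-1-\beta}T_i=c\,k^\theta T_kR_k .
$$
On the other hand, $\theta p=1-p/2$. Hölder's inequality, property 2 and (4.16) give
$$
Z_k^p=\sum_{l\in J_k}\big(\sigma_l^2(n_l+1)^{-2\theta}\big)^{p/2}(n_l+1)^{1-p/2}\le C\|w_k\|^pk^{\theta p}.
$$
Hence $\|y-f_k\|=\|w_k\|/T_k\ge cR_k$.

The algorithm is homogeneous in $y$, and $\|y/2\|_1\le1$. So $E_k\ge cR_k$, and Theorem 3.2 gives the reverse bound. For a fixed $k$, the argument is unchanged if we keep only the elements with $l,j\le k$. ∎

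**Remark 4.4.** Under the rule of Remark 2.1, $|\xi_k|=\rho(w_{k-1}+\delta_ky)$. Then (4.7) still holds, and it is the only use of the selection rule in the upper bound. In the lower bound, $t'$ replaces $t_{k-1}$ in the list of correlations. The stated necessary conditions for opening and advancing steps remain true.

*Proof of Corollary 3.4.* Assumption 3.1 holds with $A=2a$, and $\Pi_{j,k}\asymp((j+u)/(k+u))^a$ uniformly in $u$. Since $(j+u)^a\asymp j^a+u^a$,
$$
R_k\asymp k^{-\theta}(k+u)^{-a}\Big(u^a+\sum_{j\le k}j^{a-1-\beta}\Big).
$$
For $k\le u$, both this expression and the asserted one have order $k^{-\theta}$. For $k>u$, we have $k+u\asymp k$, and the sum has order $1$, $\log k$ or $k^{a-\beta}$ in the three cases. Finally, if $a>\beta$, the supremum of $k^\beta(u/(k+u))^a$ has order $u^\beta$ and is reached at $k\asymp u$. ∎

*Proof of Corollary 3.5.* Constants may now depend on $a,u,r$. Theorem 3.2 bounds the error by
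$$
Ck^{-\theta-a}\sum_{j\le k}j^{\theta+a-r-1}\le Ck^{-\min\{r,\theta+a\}}.
$$
The class contains every $y$ with $\|y\|_1\le1$, so Corollary 3.4 gives the lower bound $ck^{-\theta-a}$.

For the other lower bound, let $S$ be the standard basis of $\mathbf R^{2k}$, and let all coordinates of $y$ equal $\frac12k^{-r-1/2}$. Then $K(y,j^{-1/2})\le k^{-r}\min\{1,\sqrt{k/j}\}\le j^{-r}$. Since $f_k$ has at most $k$ nonzero coordinates, $\|y-f_k\|\ge k^{-r}/2$. ∎

*Proof of Theorem 3.6.* We first show that $E_k\ge c\sqrt{\alpha_k}$ with an absolute constant. Suppose $\alpha_k>0$ and let $n=\lceil1/\alpha_k\rceil$. Take the standard basis of $\mathbf R^{2n}$ as dictionary, and let all coordinates of $y$ equal $1/(2n)$.

At step $i\le k$, the selected coordinate of the estimate is set to $1/(2n)$, and the others are multiplied by $1-\alpha_i\le1-\alpha_k$. At least $n$ coordinates are not selected at any step $i$ with $k-n<i\le k$. Each of these coordinates of $f_k$ lies in $[0,e^{-1}/(2n)]$. Hence
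$$
\|y-f_k\|^2\ge(1-e^{-1})^2/(4n)\ge c\alpha_k .
$$

Thus both sides of the equivalence imply $\sup_kk\alpha_k<\infty$, and we may suppose that Assumption 3.1 holds. From here constants may depend on the sequence. Since $\sum\alpha_i^2<\infty$,
$$
\log(T_k/T_j)=\sum_{j<i\le k}\alpha_i+O(1).
$$
Put $X_k=T_kk^{-\beta}$ and $Y_k=\sum_{j\le k}X_j/j$. Theorem 3.3 says that $\sqrt k\,E_k\asymp Y_k/X_k$. Condition (3.2) says that $X_j\le C(j/k)^{a-\beta}X_k$ for $j\le k$.

If (3.2) holds, summation gives $Y_k\le CX_k$, so $E_k=O(k^{-1/2})$.

Conversely, suppose $X_k\ge\epsilon Y_k$ for all $k$ and some $\epsilon>0$. Then $Y_{k-1}\le(1-\epsilon/k)Y_k$, so $Y_j\le C(j/k)^\epsilon Y_k$. By (4.1), $X_j\le CY_j$. Therefore $X_j\le C(j/k)^\epsilon X_k$, which is (3.2) with $a=\beta+\epsilon$. ∎

## V. Conclusion

We have obtained three results on the shrinkage degree in $L_2$-RBoosting. First, one formula gives the worst-case error for every shrinkage sequence of size $O(1/k)$, and one example attains it for all of them. Second, $\alpha_k=a/(k+u)$ gives the optimal rate exactly when $a>0.3172\ldots$, and the price of the offset is then a factor of order $u^{0.6344\ldots}$ in the squared error. Third, Theorem 3.6 decides which nonincreasing sequences give the optimal rate.

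These results concern numerical convergence in the worst case over dictionaries. They do not identify the value of $u$ that minimizes the test error on a given data set, since that also depends on the noise and on the weak learners.
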